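# Limits of epidemic prediction using extensions of the SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melikechi et al. argued that the two parameters of the Susceptible-Infectious-Recovered (SIR) model are hard to infer early in an outbreak. We determine how far this limitation extends when the infectious period need not be exponential. Our setting is the deterministic Kermack–McKendrick model with one initial case, a large population $N$ and a known growth rate. Daily case counts carry independent Gaussian errors whose size lies between the Poisson level and order $\sqrt N$. Suppose they are observed until the peak day $t_*\asymp\log N$, or a bounded time beyond it. Among models whose early growth settles quickly to an exponential, the largest number of practically identifiable parameters is $\sqrt{t_*}+O(1)$. Suppose further that the infectivity profile lies within a small fixed percentage of that of an SIR model with reproductive number $R_0$. Then the best possible error for the reproductive number, and for the final attack rate, has exact order $(\log N)^{-1/(R_0-1)}$. Knowing the mean generation time gains only a factor $\log\log N$. We also give matching bounds for all earlier observation windows.

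**Keywords:** SIR model, Kermack–McKendrick model, practical identifiability, hypothesis testing, minimax lower bounds

## 1 Introduction

The SIR model [1] describes the susceptible and infectious fractions of a population by
$$\frac{ds}{dt}=-\beta is,\qquad \frac{di}{dt}=\beta is-\gamma i. \tag{1}$$
Melikechi et al. [2] studied the inference of $(\beta,\gamma)$ from noisy daily case counts. They found that the growth rate $\delta=\beta-\gamma$ is well determined, while parameters on a common line of slope one are hard to tell apart. Their approximations apply up to about 80% of the peak time. They warn that adding features to the model can make inference less reliable, and they suggest side information on $\gamma$ as a remedy.

These observations raise three questions. How many parameters can an extension of (1) have before it ceases to be practically identifiable? Does the difficulty end once the peak has been seen? And does side information still help if the exponential infectious period built into (1) is only approximately correct?

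Much of the related literature concerns a fixed list of parameters. Early non-identifiability is examined in [3, 4]. Baek et al. [5] prove that unbiased estimation of an unknown population size needs order $N^{2/3}$ observations, which takes about two thirds of the peak time. They observe recoveries as well as infections, and in that setting $\beta$ and $\gamma$ are easy to learn.

For general infectivity profiles, the growth rate alone does not determine the reproductive number [6, 7]. The exact incidence curve of an outbreak started by one cohort does determine the profile, through a Volterra equation [8]. The question is therefore how much of the profile survives noise. The theory of sloppy models [9, 10] explains by polynomial approximation why few parameter combinations matter. In particular, Quinn et al. [10] give geometrically decaying upper bounds on the widths of the set of predictions of an analytic model, with SIR as an example. At relative noise level $N^{-1/2}$, geometric decay still leaves room for order $\log N$ parameters, which is also the order of the number of daily observations.

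This article answers the three questions with matching lower and upper bounds, for deterministic dynamics with a known growth rate and Gaussian reporting errors. Theorem 1 locates the number of identifiable parameters up to an additive constant, within the regular class defined in Section 2. Theorem 2 gives the optimal error for the reproductive number in a small neighborhood of an SIR model. This error decays only as a power of $\log N$, even when observation continues for a bounded time past the peak. To our knowledge both results are new. They concern the nonlinear equations at finite $N$, and all proofs are in the appendices.

## 2 Statistical model

An *infectivity profile* is a bounded function $A\ge0$ on $[0,\infty)$. Its value $A(a)$ is the mean rate of infectious contacts made $a$ days after infection. Starting from one newly infected person, the susceptible fraction $s=s_A$ solves the Kermack–McKendrick equation
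$$s(t)=\Big(1-\frac1N\Big)\exp\Big(-\int_0^tA(a)\big(1-s(t-a)\big)\,da\Big). \tag{2}$$
We write $\widehat A(\lambda)=\int_0^\infty e^{-\lambda a}A(a)\,da$. The reproductive number is $R(A)=\widehat A(0)$, and the growth rate is the real root of $\widehat A(\lambda)=1$.

Fix $\beta>\gamma>0$ and put $\delta=\beta-\gamma$ and $R_0=\beta/\gamma$. The profile $A_0(a)=\beta e^{-\gamma a}$ gives (1) with $i(0)=1/N$. More generally, a profile decreasing from $\beta$ to $0$ describes an SIR epidemic whose infectious period has survival function $A/\beta$. Among exponential profiles, the condition $\widehat A(\delta)=1$ is exactly the line of slope one in [2].

Set $L=\delta^{-1}\log N$. The peak time of (1) is $t_*=L+O(1)$. We observe days $1,\dots,T$, where $T\le L+H$ and $H\geq0$ is an arbitrary fixed number. As in [2], the data are
$$Y_t=p\Delta_t(A)+\xi_t,\qquad \Delta_t(A)=N\big(s_A(t-1)-s_A(t)\big),\qquad \xi_t\sim\mathcal N(0,\sigma_t^2),$$
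with independent errors. The population size $N$, the reporting rate $p\in(0,1]$ and the variances are known. For a fixed large constant $M$ we assume
$$M^{-1}e^{\delta t/2}\le\sigma_t\le M\sqrt N. \tag{3}$$
In (1), $Ni(t)\asymp e^{\delta t}$ for $t\le L+H$. Thus (3) covers variances proportional to $N$, as in Figure 1 of [2], and variances proportional to $Ni(t)$, as in its New York City analysis. Our lower bounds use only the left inequality, so they also hold for larger noise.

Define
$$V(A,B)=\sum_{t=1}^T\frac{p^2\big(\Delta_t(A)-\Delta_t(B)\big)^2}{\sigma_t^2}.$$
By the Neyman–Pearson calculation in [2], the best level-$\alpha$ test of $A$ against $B$ has type II error $1-\Phi\big(\Phi^{-1}(\alpha)+\sqrt{V(A,B)}\big)$, where $\Phi$ is the standard normal distribution function. When $V$ is small, no test does much better than ignoring the data.

We use two classes of profiles. Let $\bar c$ solve $\bar c=1+A*\bar c$, where $*$ denotes convolution on $[0,\infty)$. This is the cumulative number of infections when depletion of susceptibles is ignored. The *regular class* $\mathcal K$ consists of the profiles such that
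$$A\le M,\qquad \widehat A(\delta)=1,\qquad |\bar c(t)-\kappa_Ae^{\delta t}|\le Me^{\delta t/3}\quad(t\ge0) \tag{4}$$
for some $\kappa_A\in[1/M,M]$. Next, fix $0<\eta\le1/(4R_0)$. The *near-SIR class* is
$$\mathcal A=\{A:\ |A-A_0|\le\eta A_0,\ \widehat A(\delta)=1\}.$$
Lemma 1 shows that $\mathcal A\subset\mathcal K$ when $M$ is large enough, and we assume that it is.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\beta,\gamma,p,\eta,M,H$, but never on $N$, $T$ or the profile. All results hold for sufficiently large $N$, uniformly in $1\le T\le L+H$.

## 3 Results

### 3.1 The number of identifiable parameters

Let $\ell=L-T$, which up to a constant is the number of days remaining before the peak. Both theorems are governed by
$$K=\sqrt{L+\ell^2}-\ell,\qquad\text{the positive root of}\quad K^2+2\ell K=L. \tag{5}$$
If $T=t_*+O(1)$, then $K=\sqrt{t_*}+O(1)$.

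Melikechi et al. compare the parameters on a circle and find that two opposite directions are hardest to detect. The first theorem treats spheres in an arbitrary parameter space. We call a family of profiles continuous if it is continuous in $L^1$ on every bounded interval.

**Theorem 1.** *Assume (3).*

*(a) For every $\zeta>0$ there is a constant $C_\zeta$ with the following property. If $d\ge K+C_\zeta$, then every continuous map $\theta\mapsto A_\theta$ from the unit sphere of $\mathbb R^d$ into $\mathcal K$ has a point $\theta$ with*
$$V(A_\theta,A_{-\theta})\le\zeta .$$

*(b) If $1\le d\le K-C$, there are an affine map $\theta\mapsto A_\theta$ from the unit ball of $\mathbb R^d$ into $\mathcal A$ and an estimator $\tilde\theta$ such that, for every $\theta$,*
$$\mathbb P_\theta\big(|\tilde\theta-\theta|\le e^{-c\sqrt L}\big)\ge1-e^{-cL}.$$

Part (a) does not restrict how the parameters enter the model, and by rescaling it applies to a sphere of any center and radius. Hence a regular model with more than $K+O(1)$ parameters has a nearly indistinguishable antipodal pair on every sphere in its parameter space. Part (b) shows that the count is sharp. The model in (b) depends on $N$ and $T$.

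The square root comes from daily reporting. Up to a small transient, $1-s(t)$ is an analytic function of $e^{\delta t}/N$, and the reporting days sample this function along a geometric progression. Suppose two such functions agree on the last $n$ days. On earlier days their relative difference is then at most about the product of the last $n$ sample points, roughly $e^{-\delta(n\ell+n^2/2)}$. This equals $N^{-1/2}$ when $n=K$. The Borsuk–Ulam theorem supplies the agreement, as it does in the theory of nonlinear widths [11].

### 3.2 Limits on estimating the reproductive number

A model that cannot be identified might still determine the few quantities of practical interest. We therefore turn to $R(A)$, under three kinds of side information. Put $\bar K=K+2$ and $\nu=\gamma/\delta=1/(R_0-1)$.

| Class | What is known about $A\in\mathcal A$ | $\varepsilon_i^-$ | $\varepsilon_i^+$ |
|---|---|---|---|
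| $\mathcal A_1$ | nothing further | $c\bar K^{-2\nu}$ | $C\bar K^{-2\nu}$ |
| $\mathcal A_2$ | the mean generation time $\int aA/\int A$ equals $1/\gamma$ | $c\bar K^{-2\nu}/\log\bar K$ | $C\bar K^{-2\nu}/\log\bar K$ |
| $\mathcal A_3$ | $A=A_0$ beyond a fixed age $\bar a$ | $e^{-C\bar K}$ | $Ce^{-c\bar K}$ |

*Table 1. Lower and upper bounds in Theorem 2. The constants may also depend on $\zeta$ and $\bar a$.*

**Theorem 2.** *Assume (3), and let $\zeta>0$ and $i\in\{1,2,3\}$. If $i=3$, let $\bar a$ be a sufficiently large constant, depending on $\zeta$.*

*(a) There is a continuously differentiable, decreasing profile $A\in\mathcal A_i$ with $A(0)=\beta$ such that*
$$V(A,A_0)\le\zeta\qquad\text{and}\qquad R(A)-R_0\ge\varepsilon_i^-.$$

*(b) There is an estimator $\tilde A$ with values in $\mathcal A_i$ such that, for every $A\in\mathcal A_i$,*
$$\mathbb P_A\big(|R(\tilde A)-R(A)|\le\varepsilon_i^+\big)\ge1-e^{-cL}.$$

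*With different constants, both bounds also hold for the final attack rate $1-s_A(\infty)$.*

The example in (a) is itself an SIR epidemic. It has the same contact rate, growth rate, population and initial condition as (1), and only the distribution of the infectious period differs. The laws of the two data sets are within $\sqrt\zeta$ in total variation. Thus, under one of the two models, any estimator errs by at least $\varepsilon_i^-/2$ with probability at least $(1-\sqrt\zeta)/2$.

The proof shows that the data reveal order $K$ of the values $\widehat A(\delta),\widehat A(2\delta),\dots$, from which $\widehat A(0)$ must be extrapolated. In the variable $e^{-\delta a}$ this is a Hausdorff moment problem, whose instability is classical [12]. We treat it with Jackson kernels and Blaschke products, standard tools of Müntz approximation [13].

The main difficulty is nonlinear. Matching order $K$ moments yields an error bound exponential in $K$, whereas the noise at the peak has relative size about $e^{-\delta K^2/2}$. Appendices C and D close this gap by correcting the profile until the two limiting epidemic curves agree exactly on the last $K+O(1)$ reporting days.

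### 3.3 Simple illustration: Implications of Theorem 2

Suppose first that observation stops at $0.8t_*$ and that $\sigma_t^2\asymp e^{\delta t}$. Within the two-parameter model, the type II error formula of [2] predicts that perturbations of order $N^{-2/5}$ along the line of slope one can be detected. In contrast, (5) gives $K\to5/2$, so the optimal error over $\mathcal A$ does not tend to zero, however small the fixed tolerance $\eta$ may be. More generally, $K\to\infty$ exactly when $\ell/L\to0$. Among the windows considered here, $R(A)$ can therefore be estimated with uniformly vanishing error over $\mathcal A$ if and only if $T/t_*\to1$.

Now let $T=t_*+O(1)$. The three optimal errors are of order
$$(\log N)^{-1/(R_0-1)},\qquad \frac{(\log N)^{-1/(R_0-1)}}{\log\log N},\qquad \exp\big(-\Theta(\sqrt{\log N})\big).$$
Each decays more slowly than every power of $N$. The examples in [2] have $R_0=1.5,\,3,\,6,\,12$, for which the first rate is $t_*^{-2},\,t_*^{-1/2},\,t_*^{-1/5},\,t_*^{-1/11}$, respectively. For $R_0=3$, halving this quantity requires replacing $N$ by $N^4$.

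The second rate measures the value of side information on $\gamma$. In (1) the mean generation time is $1/\gamma$, so knowing it together with $\delta$ removes all uncertainty. Once the shape of the profile may vary by a small fixed percentage, the same knowledge is worth only a factor $\log\log N$.

## 4 Discussion

The difficulty described in [2] is the first of a sequence. Exponential growth reveals $\widehat A(\delta)$, and each further order of the depletion of susceptibles reveals one more value of the Laplace transform. Daily data up to the peak reach only order $\sqrt{t_*}$ of these values. Estimates of the reproductive number that are more precise than Table 1 allows must draw their precision from further assumptions on the profile.

Our results are asymptotic. The constants in the proofs can be very large, so the theorems do not give a numerical error bar for a particular city. Treating $\delta$, $p$ and $N$ as known strengthens the lower bounds, but it is an assumption of the upper bounds.

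As in [2], the dynamics are deterministic and the noise enters only through reporting. In a stochastic epidemic the fluctuations themselves carry information about the profile, and it would be interesting to know whether Table 1 changes. We have also not treated windows for which $T-t_*\to\infty$.

## Appendix A. The limiting epidemic curve

The existence of a limiting curve, and convergence to it, are known [14, 15]. We need quantitative versions that are uniform in the profile. Write
$$g(u)=1-e^{-u},\qquad y_t=e^{\delta t}/N,\qquad (A\star f)(y)=\int_0^\infty A(a)f(ye^{-\delta a})\,da .$$
Note that $A\star y^k=\widehat A(k\delta)y^k$.

**Lemma 1.** *If $M$ is large enough, then $\mathcal A\subset\mathcal K$. If $A=A_0+h\in\mathcal A$ and $\widehat h{}'(\delta)=0$, then $\kappa_A=\beta/\delta$.*

*Proof.* Let $A=A_0+h\in\mathcal A$, so that $\widehat h(\delta)=0$. The resolvent of $A_0$ is $\beta e^{\delta t}$. Hence $\bar c=\bar c_0+w*\bar c$, where $\bar c_0(t)=(\beta e^{\delta t}-\gamma)/\delta$ and
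$$w(t)=h(t)+\beta\int_0^te^{\delta(t-a)}h(a)\,da=h(t)-\beta\int_t^\infty e^{\delta(t-a)}h(a)\,da .$$
Thus $|w|\le2\eta A_0$ and $\|w\|_1\le1/2$, so $\sum_{j\ge1}w^{*j}$ has $L^1$ norm at most 1. It follows that
$$\bar c(t)=\frac{\beta/\delta}{1-\widehat w(\delta)}\,e^{\delta t}+O(1)$$
uniformly over $\mathcal A$. Finally $|\widehat w(\delta)|\le1/2$, and Fubini's theorem gives $\widehat w(\delta)=\beta\,\widehat h{}'(\delta)$. ∎

**Lemma 2.** *For each $A\in\mathcal K$ there are continuous functions $U=U_A$ and $F=F_A=g(U_A)$ on $[0,\infty)$ with the following properties.*

1. *$U=A\star F$, $\ 0\le U(y)\le\kappa_Ay$, and $|U(y)-\kappa_Ay|\le Cy^2$.*
2. *For a constant $r\in(0,1)$, both functions extend analytically to $|y|<2r$ and have modulus at most 1 there.*
3. *Their Taylor coefficients $u_k,f_k$ satisfy $u_k=\widehat A(k\delta)f_k$ and $|f_k|\le r^{-k}$ for $k\ge1$. If $A\in\mathcal A$, then also $|f_k|\ge c^k$.*

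*Proof.* Write $\kappa=\kappa_A$. At most half of the probability measure $A(a)e^{-\delta a}da$ lies in $[0,1/(2M)]$. Therefore
$$\widehat A(2\delta)\le\rho:=\tfrac12\big(1+e^{-\delta/(2M)}\big)<1 .$$
Consider the continuous functions with $0\le U\le\kappa y$ and $\sup|U-\kappa y|/y^2<\infty$, under the complete metric $\sup|U_1-U_2|/y^2$. On $[0,\infty)$ the function $g$ is 1-Lipschitz and $0\le u-g(u)\le u^2/2$. Hence $U\mapsto A\star g(U)$ preserves this space and contracts it with ratio $\rho$. The fixed point satisfies property 1.

Put $\rho_1=(1+\rho)/2$ and $C_0=M^2/(1-\rho_1)$. Choose $r$ so small that $2rC_0\le1$ and that $b=2r(M+1)$ satisfies $b\le1/2$ and $\rho e^b\le\rho_1$. An analytic function on $|y|<2r$ with $|U-\kappa y|\le C_0|y|^2$ has modulus at most $b$. On the disc of radius $b$, the function $g$ is $e^b$-Lipschitz and $|g(u)-u|\le e^b|u|^2/2$. The same map therefore preserves this set of analytic functions and contracts it with ratio $\rho_1$. Iterating from $\kappa y$ shows that the two fixed points agree on $[0,2r)$. This proves property 2.

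The first two claims of property 3 follow by comparing coefficients and from Cauchy's estimate. For the last, put $w_k=(-1)^{k-1}f_k$, so that $w_1=\kappa$. The identity $F'=U'(1-F)$ gives
$$k\big(1-\widehat A(k\delta)\big)w_k=\sum_{j=1}^{k-1}j\widehat A(j\delta)\,w_jw_{k-j}\qquad(k\ge2).$$
For $A\in\mathcal A$ we have $j\widehat A(j\delta)\ge(1-\eta)j\beta/(\gamma+j\delta)\ge1/2$. Induction now yields $w_k\ge\kappa^k4^{1-k}$. ∎

**Lemma 3.** *For $A\in\mathcal K$ and real $t\in[0,L+H]$,*
$$|1-s_A(t)-F_A(y_t)|\le Ce^{\delta t/3}/N .$$
*Moreover, for each $y\in(0,e^{\delta H}]$ the map $A\mapsto F_A(y)$ is continuous on $\mathcal K$.*

*Proof.* Let $\Gamma=\sum_{j\ge1}A^{*j}$. Then $\bar c=1+\int_0^t\Gamma$ and $\Gamma=A+A*\Gamma\le M\bar c\le Ce^{\delta t}$. Put $u=-\log s_A$, $\iota=-\log(1-1/N)$ and $\varphi(v)=v-g(v)$. Equation (2) reads $u=\iota+A*u-A*\varphi(u)$. Solving this equation, and iterating the corresponding one for $U$, gives
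$$u=\iota\bar c-\Gamma*\varphi(u),\qquad U=\kappa_Ay-\Gamma\star\varphi(U).$$
In particular, $u(t)$ and $U(y_t)$ both lie in $[0,Cy_t]$.

By (4), $|\iota\bar c(t)-\kappa_Ay_t|\le Ce^{\delta t/3}/N$. Ages $a>t$ contribute at most $Cy_t^2e^{-\delta t}\le C/N$ to $(\Gamma\star\varphi(U))(y_t)$. Since $0\le\varphi'(v)\le v$, the error $E(t)=|u(t)-U(y_t)|$ satisfies
$$E(t)\le\frac{Ce^{\delta t/3}}N+Cy_t\int_0^tE(\tau)\,d\tau .$$
Both $y_t$ and $\int_0^ty_\tau\,d\tau$ are bounded on $[0,L+H]$. Gronwall's inequality gives $\int_0^tE\le Ce^{\delta t/3}/N$, and the first claim follows.

For fixed $N$ and $t$, Gronwall's inequality in (2) also gives $|s_A(t)-s_B(t)|\le e^{Mt}\int_0^t|A-B|$. Now let $N\to\infty$ with $y_t=y$. By the first claim, $F_A(y)$ is a uniform limit of continuous functions of $A$. ∎

## Appendix B. Proof of Theorem 1(a)

Put $q=e^{-\delta}$, and list the sample points backwards in time:
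$$z_j=y_{T-j}=q^{\ell+j}\quad(j\ge0),\qquad \Pi_n=\prod_{j<n}z_j=q^{n\ell+n(n-1)/2}.$$

**Lemma 4.** *For every $b\ge1$ there is a constant $C_b$ such that, for integers $n\ge1$,*
$$n\ge K+C_b\ \Rightarrow\ b^nN\Pi_n^2\le e^{-\sqrt L},\qquad n\le K-C_b\ \Rightarrow\ b^{-n}N\Pi_n^2\ge e^{\sqrt L}.$$

*Proof.* By (5), $\log(N\Pi_n^2)=\delta n+\delta(K-n)(K+n+2\ell)$. The factor $K+n+2\ell$ exceeds $n$ because $K+2\ell=L/K>0$. It also exceeds $\sqrt L/2$ because $K+\ell\ge\sqrt L$ and $\ell\ge-H$. It is therefore at least $(n+\sqrt L)/4$, and both claims follow. ∎

**Lemma 5.** *There is a constant $C_1$ with the following property. Let $A,B\in\mathcal K$, $t_0\ge0$ and $n\ge K+C_1$. Suppose that $s_A(t)=s_B(t)$ for all integers $0\le t\le t_0$, and that $F_A(z_j)=F_B(z_j)$ for $0\le j<n$. Then*
$$V(A,B)\le Ce^{-\delta t_0/3}+e^{-\sqrt L}.$$

*Proof.* Let $D=F_A-F_B$, and take $C_1$ large enough that $z_n\le r/2$. Divide $D$ by $y\prod(y-z_j)$, where the product runs over those $j<n$ with $z_j\le r/2$. The maximum principle on $|y|\le r$ gives, for $0\le y\le z_n$,
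$$|D(y)|\le\frac{2y}r\prod_{j<n,\ z_j\le r/2}\frac{2z_j}r\le\Big(\frac2r\Big)^{n+1}y\,\Pi_n .$$
The second inequality holds because each omitted factor $2z_j/r$ exceeds 1. By (3) and Lemma 3,
$$V(A,B)\le C\sum_{t=0}^Te^{-\delta t}N^2\big(s_A(t)-s_B(t)\big)^2\le C\sum_{t>t_0}e^{-\delta t/3}+C\sum_{j\ge n}\frac{ND(z_j)^2}{z_j}.$$
The last term is at most $C^nN\Pi_n^2$, and Lemma 4 completes the proof. ∎

*Proof of Theorem 1(a).* Choose an integer $t_0$ with $Ce^{-\delta t_0/3}\le\zeta/2$. Put $C_\zeta=C_1+t_0+1$ and $n=d-1-t_0$. By Lemma 3 and its proof, the map
$$\theta\mapsto\big(s_{A_\theta}(1),\dots,s_{A_\theta}(t_0),F_{A_\theta}(z_0),\dots,F_{A_\theta}(z_{n-1})\big)$$
is continuous from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$. The Borsuk–Ulam theorem states that such a map takes the same value at some pair $\theta,-\theta$. Lemma 5 applies to this pair. ∎

## Appendix C. Adjusting the last reporting days, and proof of Theorem 1(b)

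**Lemma 6.** *For each $n\ge1$ there is a linear map sending $(\mu_0,\dots,\mu_n)$ to a smooth function $\psi$ supported in $[0,1]$, with $\widehat\psi(k\delta)=\mu_k$ for $0\le k\le n$ and $\|\psi\|_{C^5}\le C^n\max_k|\mu_k|$.*

*Proof.* Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\chi\ge1$ on $[1/3,2/3]$. We seek $\psi(a)=\chi(a)P(e^{-\delta a})$ with $\deg P\le n$. The coefficients of $P$ solve a symmetric linear system whose quadratic form is
$$\int\chi(a)P(e^{-\delta a})^2\,da\ge c\int_IP^2,\qquad I=[q^{2/3},q^{1/3}].$$
The orthonormal Legendre polynomials of $I$ of degree at most $n$ have coefficients bounded by $C^n$. The smallest eigenvalue of the system is therefore at least $C^{-n}$. Taking five derivatives costs only a power of $n$. ∎

Let $m\ge1$ be an integer and $a_1\ge1$ an age, both to be chosen. *Until they are fixed, the constants $c$ and $C$ do not depend on them.* For $n\ge1$ put $k_0=m+n$.

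For $x=(x_0,\dots,x_{n-1})\in\mathbb R^n$ there is a smooth function $h_x$, linear in $x$ and supported in $[a_1,a_1+1]$, such that
$$
\begin{aligned}
&\widehat h_x\big((k_0-j)\delta\big)=z_0^jq^{j^2/2}x_j\quad(0\le j<n),\\
&\widehat h_x(k\delta)=0\ \text{ for all other }k\in\{0,\dots,2k_0\},\qquad \widehat h_x'(0)=\widehat h_x'(\delta)=0,\\
&\|h_x\|_{C^1}\le(Ce^{\delta a_1})^{k_0}|x|.
\end{aligned}\tag{6}
$$
To construct it, take $h_x(a)=\big(\partial^2(\partial-\delta)^2\psi\big)(a-a_1)$. Its transform is $e^{-\lambda a_1}\lambda^2(\lambda-\delta)^2\widehat\psi(\lambda)$, so $\psi$ can be chosen by Lemma 6. The norm bound uses $z_0^jq^{j^2/2}\le q^{-H^2/2}$.

Define two $n\times n$ matrices, with indices starting at 0:
$$\mathsf G_{ij}=q^{(i-j)^2/2},\qquad \mathsf F_A=\operatorname{diag}\big(f_{k_0-j}\big),$$
where the $f_k$ are the Taylor coefficients of $F_A$. For $A\in\mathcal A$, Lemma 2 gives $|\mathsf F_Ax|\ge c^{k_0}|x|$. By Poisson summation, the Toeplitz matrix $\mathsf G$ has symbol
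$$\sum_{k\in\mathbb Z}q^{k^2/2}\cos(k\omega)=\sqrt{2\pi/\delta}\,\sum_{k\in\mathbb Z}e^{-(\omega+2\pi k)^2/(2\delta)}>0 .$$
Its eigenvalues lie between the minimum and the maximum of the symbol. Thus $\|\mathsf G\|$ and $\|\mathsf G^{-1}\|$ are bounded uniformly in $n$.

The next lemma shows that, after rescaling, the exact response of the curve to $h_x$ is close to $\mathsf G\mathsf F_Ax$. The passage from a Vandermonde matrix to a Toeplitz matrix uses Bluestein's identity [16].

**Lemma 7.** *The following holds for a suitable constant $m$ and all sufficiently large $a_1$. Let $A$ and $B=A+h_x+h_*$ belong to $\mathcal A$, with $\kappa_A=\kappa_B$. Suppose that $h_*$ is supported in $[a_1,\infty)$ and that $\widehat h_*(k\delta)=0$ for $1\le k\le2k_0$. Define*
$$Z_i=q^{i^2/2}z_i^{-k_0}\big(U_B(z_i)-U_A(z_i)\big),\qquad0\le i<n .$$
*Then, for a constant $C_2$ independent of $a_1$,*
$$|\mathsf G^{-1}Z-\mathsf F_Ax|\le\tfrac12|\mathsf F_Ax|+(C_2e^{-2\delta a_1})^{k_0}\|h_*\|_1 .$$

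*Proof.* Put $h=B-A$ and $D=U_B-U_A$. We have $F_B-F_A=wD$ for a continuous function $w$ with $0\le w\le1$. Hence
$$D=SD+h\star F_A,\qquad\text{where } Sf=B\star(wf).$$
The operator $S$ is positive, and $Sy^k\le\widehat B(k\delta)y^k$. Since $\kappa_A=\kappa_B$, we have $|D|\le Cy^2$. Therefore $S^jD\to0$ and
$$D=\sum_{j\ge0}S^j(h\star F_A).$$
Moreover $\widehat B(k\delta)\le M/(k\delta)$. For large $m$ and all $k>m$, this gives
$$y^k\le\sum_{j\ge0}S^jy^k\le(1+C/m)\,y^k. \tag{7}$$

Take $a_1$ large enough that $e^{\delta(H-a_1)}\le r/2$. For $0\le y\le z_0$ we may then expand $F_A$ inside $h\star F_A$. By (6),
$$(h\star F_A)(y)=\sum_{k\ge1}f_k\widehat h(k\delta)y^k=\sum_{j<n}(\mathsf F_Ax)_j\,z_0^jq^{j^2/2}y^{k_0-j}+\mathcal R(y),$$
where
$$|\mathcal R(y)|\le\|h\|_1\sum_{k>2k_0}\big(e^{-\delta a_1}y/r\big)^k\le\|h\|_1(Ce^{-2\delta a_1})^{k_0}y^{k_0}.$$
The value $Sf(y)$ depends only on $f$ restricted to $[0,y]$, so (7) applies to each term. Also
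$$q^{i^2/2}z_i^{-k_0}\cdot z_0^jq^{j^2/2}z_i^{k_0-j}=q^{(i-j)^2/2}.$$
It follows that $Z=(\mathsf G+\mathsf E)\mathsf F_Ax+v$, where
$$0\le\mathsf E_{ij}\le(C/m)\mathsf G_{ij},\qquad |v_i|\le q^{i^2/2}\|h\|_1(Ce^{-2\delta a_1})^{k_0}.$$

Since $\|\mathsf E\|\le(C/m)\|\mathsf G\|$, we can fix $m$ so that $\|\mathsf G^{-1}\mathsf E\|\le1/4$. Next use $\|h\|_1\le\|h_x\|_1+\|h_*\|_1$. By (6), the term $\|h_x\|_1$ contributes at most $(Ce^{-\delta a_1})^{k_0}|\mathsf F_Ax|$ to the bound on $|\mathsf G^{-1}v|$. This is at most $\frac14|\mathsf F_Ax|$ for large $a_1$. The term $\|h_*\|_1$ gives the remaining part of the claimed bound. ∎

**The estimator.** Both upper bounds use the same fitting procedure. Given a class $\mathcal C\subset\mathcal A$, choose $\tilde A\in\mathcal C$ to minimize $\max_t|Y_t-p\Delta_t(\tilde A)|$ to within 1. A measurable choice can be made from a countable subset whose mean vectors are dense.

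By (3), the event $\max_t|\xi_t|\le M\sqrt{NL}$ has probability at least $1-2Te^{-L/2}\geq1-e^{-cL}$. If the true profile $A$ belongs to $\mathcal C$, then on this event $|\Delta_t(\tilde A)-\Delta_t(A)|\le C\sqrt{NL}$ for all $t\le T$. Summing over days and applying Lemma 3 gives
$$\max_{0\le j\le T}|F_{\tilde A}(z_j)-F_A(z_j)|\le L^2N^{-1/2}. \tag{8}$$
By (5), $K\le\sqrt L+2H$, and $K\ge2$ implies $T\ge3L/4$. So when $K\ge2$, the bound (8) covers every index $j\le K+C$.

*Proof of Theorem 1(b).* Fix $m$ and $a_1$ as in Lemma 7, and take $n=d$. Set $A_\theta=A_0+\tau^{k_0}h_\theta$ for $|\theta|\le1$. By (6) and Lemma 1, a small enough constant $\tau>0$ ensures that $A_\theta\in\mathcal A$ and $\kappa_{A_\theta}=\beta/\delta$.

Apply Lemma 7 to $A_\theta$ and $A_{\theta'}$, with $h_*=0$. It gives $|Z_i|\ge c^{k_0}|\theta-\theta'|$ for some $i<n$. Furthermore,
$$z_i^{k_0}q^{-i^2/2}=q^{\ell k_0+ik_0-i^2/2}\ge q^{\ell k_0+k_0^2/2}=q^{k_0/2}\Pi_{k_0}.$$
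The functions $U_A$ are uniformly bounded on $[0,z_0]$, so differences of $F$ and of $U$ are comparable there. If $k_0\le K-C$, Lemma 4 gives
$$|F_{A_\theta}(z_i)-F_{A_{\theta'}}(z_i)|\ge c^{k_0}\Pi_{k_0}|\theta-\theta'|\ge e^{\sqrt L/2}N^{-1/2}|\theta-\theta'| .$$
Comparison with (8) shows that $|\tilde\theta-\theta|\le L^2e^{-\sqrt L/2}$. ∎

## Appendix D. Proof of Theorem 2(a)

**Proposition 1.** *For every $\zeta>0$ there are an age $a_1$ and an integer $C_3$ such that the following holds with $n=\lceil K\rceil+C_3$. Let $h_*$ be a $C^1$ function supported in $[a_1,\infty)$ that satisfies*
$$|h_*|+|h_*'|/\gamma\le\eta A_0/2,\qquad \widehat h_*'(\delta)=0,\qquad \widehat h_*(k\delta)=0\quad(1\le k\le2k_0). \tag{9}$$
*Then for some $x\in\mathbb R^n$ the profile $A=A_0+h_*+h_x$ belongs to $\mathcal A$, is decreasing, and satisfies $V(A,A_0)\le\zeta$.*

*Proof.* Write $\mathsf F=\mathsf F_{A_0}$ and $b=2(C_2e^{-2\delta a_1})^{k_0}$. Consider the ellipsoid $\Omega=\{x:|\mathsf Fx|\le b\}$. For $x\in\Omega$ and large $a_1$, (6) gives
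$$\|h_x\|_{C^1}\le(Ce^{-\delta a_1})^{k_0}\le2^{-k_0}.$$
Fix $a_1$ large enough for this bound, for Lemma 7, and for the term $Ce^{-\delta a_1/3}$ in Lemma 5 to be at most $\zeta/2$.

Next choose $C_3\ge C_1$ so large that $|h_x|+|h_x'|/\gamma\le\eta A_0/2$ for all $x\in\Omega$. This is possible because $A_0$ is bounded below on $[a_1,a_1+1]$. Each profile $A_0+h_*+h_x$ with $x\in\Omega$ then lies in $\mathcal A$, has $\kappa=\beta/\delta$, and has derivative at most $-(1-\eta)\gamma A_0<0$.

Let $Z(x)$ be the vector of Lemma 7 for the pair $A_0$ and $A_0+h_*+h_x$. It is continuous in $x$ by Lemma 3. Since $\|h_*\|_1\le1$, Lemma 7 gives $|\mathsf Fx-\mathsf G^{-1}Z(x)|\le b$ on $\Omega$. Hence the map
$$x\mapsto x-\mathsf F^{-1}\mathsf G^{-1}Z(x)$$
sends $\Omega$ into itself. Brouwer's fixed point theorem yields $x\in\Omega$ with $Z(x)=0$.

For this $x$ we have $F_A(z_j)=F_{A_0}(z_j)$ for all $j<n$. Also $A=A_0$ on $[0,a_1]$, so $s_A=s_{A_0}$ on that interval. Lemma 5 with $t_0=a_1$ completes the proof. ∎

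From here on, constants may depend on $\zeta$, and $k_0\asymp\bar K$. By (6), the correction $h_x$ changes neither $\int A$ nor $\int aA$. It remains to choose $h_*$ with $\widehat h_*(0)$ large.

*The classes $\mathcal A_1$ and $\mathcal A_2$.* Define the Blaschke product
$$W(\lambda)=\frac{\delta-\lambda}{\delta+2\gamma+\lambda}\prod_{k=1}^{2k_0}\frac{k\delta-\lambda}{k\delta+2\gamma+\lambda}.$$
It has modulus 1 on the line $\operatorname{Re}\lambda=-\gamma$, and its poles lie to the left of that line. Moreover,
$$W(0)=\frac1{1+2\nu}\prod_{k=1}^{2k_0}\frac k{k+2\nu}\asymp\bar K^{-2\nu},\qquad\Big|\frac{W'(0)}{W(0)}\Big|\le C\log\bar K .$$
For $b\in\mathbb R$ and $\tau>0$, define $h_*$ by
$$\widehat h_*(\lambda)=\frac\tau{1+|b|}\,e^{-\lambda a_1}\,\frac{1+b\lambda}{(\lambda+\beta)^4}\,W(\lambda).$$
The rational part is $O(|\lambda|^{-3})$ at infinity, so $h_*$ is $C^1$ and vanishes on $[0,a_1]$. Laplace inversion along $\operatorname{Re}\lambda=-\gamma$ gives $|h_*(a)|+|h_*'(a)|\le C\tau e^{-\gamma a}$, uniformly in $b$ and $k_0$. Thus (9) holds for a small constant $\tau$. Proposition 1 produces a profile with
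$$R(A)-R_0=\widehat h_*(0)\ge\frac{c\bar K^{-2\nu}}{1+|b|}.$$

For $\mathcal A_1$, take $b=0$. Membership in $\mathcal A_2$ requires $\int(a-1/\gamma)h_*(a)\,da=0$, that is, $\widehat h_*'(0)/\widehat h_*(0)=-1/\gamma$. This holds for
$$b=a_1+\frac4\beta-\frac1\gamma-\frac{W'(0)}{W(0)}=O(\log\bar K).$$

*The class $\mathcal A_3$.* Let $\bar a\ge a_1+1$. By Lemma 6, choose $\psi$ with $\widehat\psi(0)=1$ and $\widehat\psi(k\delta)=0$ for $1\le k\le2k_0$. Put
$$h_*(a)=\tau^{k_0}\big((\partial-\delta)^2\psi\big)(a-a_1).$$
For a small constant $\tau>0$, condition (9) holds. The resulting profile equals $A_0$ outside $[a_1,a_1+1]$, and $R(A)-R_0=\delta^2\tau^{k_0}\ge e^{-C\bar K}$. ∎

## Appendix E. Proof of Theorem 2(b) and the attack rate bounds

If $K$ is bounded by a constant, part (b) follows from $|R(\tilde A)-R(A)|\le2\eta R_0$. We may therefore assume that $K$ exceeds a large constant. Let $\tilde A$ be the estimator of Appendix C for $\mathcal C=\mathcal A_i$, and put $h=\tilde A-A$.

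**Lemma 8.** *If (8) holds, then $|\widehat h(k\delta)|\le e^{-cK^2}$ for $1\le k\le K/4$.*

*Proof.* Fix an integer $j_0$ with $q^{j_0-H}\le r/2$. Put $n=\lfloor K/2\rfloor$ and $v_j=z_{j_0+j}$ for $0\le j<n$. Let $D$ denote either $F_{\tilde A}-F_A$ or $U_{\tilde A}-U_A$. Then $D(0)=0$, $|D|\le2$ on $|y|\le r$, and $|D(v_j)|\le CL^2N^{-1/2}$. Write
$$D=P+\omega E,\qquad\omega(y)=y\prod_{j<n}(y-v_j),$$
where $P$ is the polynomial of degree at most $n$ that interpolates $D$ at the zeros of $\omega$.

For $i\ne j$ we have $|v_i-v_j|\ge(1-q)v_i$. Lagrange's formula therefore bounds the coefficients of $P$ by $C^nL^2N^{-1/2}/\Pi_n$. Now $n^2+2n\ell\le L/2$. For $\ell\ge0$ this follows from (5), and for $\ell<0$ it follows from $K^2\le2L$. Hence $\Pi_n\ge N^{-1/4}$, and the coefficients of $P$ are at most $N^{-1/8}\le e^{-\delta K^2/16}$.

Hermite's remainder formula is
$$E(y)=\frac1{2\pi\mathrm i}\oint_{|w|=r}\frac{D(w)\,dw}{\omega(w)(w-y)}.$$
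Since $|\omega|\ge r(r/2)^n$ on the contour, the Taylor coefficients of $E$ up to order $n$ are at most $C^n$. For $1\le k\le K/4$, the coefficient of $y^k$ in $\omega$ is, up to sign, an elementary symmetric polynomial of degree $n+1-k$ in the numbers $v_j\le q^j$. It is thus at most $2^nq^{(n-k)^2/2}$, where $n-k\ge K/4-1$.

All Taylor coefficients of $D$ up to order $K/4$ are therefore at most $e^{-cK^2}$. Writing tildes for the coefficients belonging to $\tilde A$, Lemma 2 gives
$$\widehat h(k\delta)\,\tilde f_k=(\tilde u_k-u_k)-\widehat A(k\delta)(\tilde f_k-f_k),\qquad|\tilde f_k|\ge c^k .$$
The claim follows after decreasing $c$. ∎

Let $Q$ be a polynomial of degree at most $K/4$ whose coefficients are bounded by $C^K$. Lemma 8 shows that
$$\int_0^\infty h(a)Q(e^{-\delta a})\,da=Q(0)\,\widehat h(0)+O(e^{-cK^2}). \tag{10}$$
Since $|h|\le2\eta A_0$, we also have, for any measurable $f$,
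$$\int_0^\infty|h(a)f(e^{-\delta a})|\,da\le C\int_0^1|f(x)|\,x^{\nu-1}dx. \tag{11}$$

*The class $\mathcal A_1$.* Fix an integer $l>2\nu$, and let $J$ be the largest odd integer with $l(J-1)/2\le K/4$. Then $J\asymp K$, and
$$Q(\sin^2\phi)=\Big(\frac{\sin J\phi}{J\sin\phi}\Big)^l$$
defines a polynomial of degree $l(J-1)/2$. It satisfies $Q(0)=1$ and $|Q(x)|\le\min\{1,(J^2x)^{-l/2}\}$ on $[0,1]$. Its coefficients are therefore at most $C^K$, by the Legendre expansion used in Lemma 6, and
$$\int_0^1|Q(x)|\,x^{\nu-1}dx\le CK^{-2\nu}.$$
By (10) and (11), $|R(\tilde A)-R(A)|=|\widehat h(0)|\le CK^{-2\nu}$.

*The class $\mathcal A_2$.* With the same $Q$, put
$$Q_1(x)=\int_0^x\frac{1-Q(z)}z\,dz,\qquad f(x)=\int_x^1\frac{Q(z)}z\,dz=-\log x-Q_1(1)+Q_1(x).$$
The polynomial $Q_1$ vanishes at 0, and (10) applies to it. The pointwise bound on $Q$ gives $Q_1(1)\ge2\log J-2/l$. By Fubini's theorem,
$$\int_0^1|f(x)|\,x^{\nu-1}dx\le\frac1\nu\int_0^1|Q(z)|\,z^{\nu-1}dz\le CK^{-2\nu}.$$
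Both profiles have mean generation time $1/\gamma$, so $\int ah(a)\,da=\widehat h(0)/\gamma$. Integrating $h$ against $f(e^{-\delta a})$ and using (10) and (11), we obtain
$$\big(Q_1(1)-\delta/\gamma\big)\,|\widehat h(0)|\le CK^{-2\nu}.$$
Thus $|\widehat h(0)|\le CK^{-2\nu}/\log K$.

*The class $\mathcal A_3$.* Take $Q(x)=(1-x)^{\lfloor K/4\rfloor}$. On the support of $h$ we have $e^{-\delta a}\ge e^{-\delta\bar a}$, so $|Q(e^{-\delta a})|\le e^{-cK}$ there. Equation (10) gives $|\widehat h(0)|\le Ce^{-cK}$.

*The final attack rate.* Letting $t\to\infty$ in (2) shows that $z=1-s_A(\infty)$ satisfies
$$R(A)=\frac{-\log(1-z)+\log(1-1/N)}z. \tag{12}$$
For $A\in\mathcal A$ we have $R(A)\le(1+\eta)R_0$ and
$$R(A)-1=\int_0^\infty A(a)(1-e^{-\delta a})\,da\ge(1-\eta)(R_0-1).$$
Hence $z$ stays in a fixed compact subinterval of $(0,1)$. On that interval, the derivative of the right side of (12) lies between two positive constants. Differences in the attack rate are therefore comparable to differences in $R(A)$, and both parts of Theorem 2 carry over. ∎
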